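\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\Ind}{\operatorname{Ind}}

\title{List Homomorphism with an Unknown Maltsev Polymorphism:\\ A Short Proof of Tractability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $G$ and $H$ be finite digraphs, and let each vertex of $G$ have a list of allowed images in $H$. The main theorem of a 2020 paper of Kinne, Murali and Rafiey states that, if the instance has a Maltsev list polymorphism, then the existence of a list homomorphism can be decided in time polynomial in both $G$ and $H$, even when the polymorphism is not supplied.

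We give a short, self-contained proof by a different algorithm. It starts from an arbitrary Maltsev operation and repeatedly uses the current operation to compute a better one, until it reaches a polymorphism. The Bulatov--Dalmau algorithm then solves the instance. The same argument decides in polynomial time whether a finite relational structure, given by listing its tuples, has a Maltsev polymorphism, and finds one if so.
\end{abstract}

\section{Motivation and Background}

\paragraph{CSP Motivation}
In a \emph{constraint satisfaction problem} (CSP) one must give values to variables so that certain tuples of variables land in prescribed relations. An operation on the values that preserves all these relations is a \emph{polymorphism}. A ternary operation $m$ is \emph{Maltsev} if $m(a,b,b)=m(b,b,a)=a$ for all $a,b$. The standard example is $a-b+c$, which preserves the solution set of any system of linear equations.

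Bulatov and Dalmau \cite{BD} showed how to solve every CSP with a Maltsev polymorphism in polynomial time. Their algorithm needs the table of the polymorphism. This is harmless when the relations are fixed. When they are part of the input, one wants a \emph{uniform} algorithm, which is only promised that a polymorphism exists. A related problem, the \emph{meta-question}, is to decide whether one exists. Chen and Larose \cite{CL} showed that a uniform polynomial-time algorithm exists exactly when Maltsev polymorphisms can be found in polynomial time. Carbonnel \cite{Car} solved both problems for conservative Maltsev operations, which always return one of their arguments.

Kinne, Murali and Rafiey \cite{KMR} stated positive answers to both problems in general. Later work has nevertheless treated them as open \cite{BW}. Deli\'c and Syed \cite{DS} recently announced a polynomial-time algorithm for the meta-question, based on consistency tests along a graph of triples. Zhuk \cite{Z26} remarks that a uniform algorithm would follow if the polymorphism could also be found. He proves that the singleton version of level $\lfloor d/2\rfloor$ of the affine relaxation solves Maltsev CSPs with $d$ values. Bodirsky \cite{Bod} solves the much wider class of Taylor CSPs in time $d^{O(d)}$ times a polynomial. These last two algorithms need no polymorphism as input, but their time bounds are not polynomial in $d$.

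\paragraph{Graph Theory Motivation}
The list homomorphism problem asks for an arc-preserving map from a digraph $G$ to a digraph $H$ that sends every vertex into its list. Digraphs $H$ that have a Maltsev polymorphism of their own are well understood \cite{CEJN}, and they always have a majority polymorphism as well \cite{Kaz}. The \emph{list polymorphisms} of \cite{KMR} allow a different operation on each list. This condition is much more general. As shown there, it does not imply a majority list polymorphism, and it covers the standard graph encodings of linear equations and of all other Maltsev CSPs.

\section{Our Results}

We give a new proof of the main theorem of \cite{KMR}, in the following form.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that takes finite digraphs $G,H$ and lists $L:V(G)\to 2^{V(H)}$ as its only input, and runs in time polynomial in $|V(G)|+|V(H)|$. If $G\times_L H^3$ admits a Maltsev polymorphism, it finds an $L$-homomorphism from $G$ to $H$ or correctly reports that there is none. Otherwise it reports that there is no such polymorphism.
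\end{theorem}

The second theorem of \cite{KMR} comes with it.

\begin{theorem}\label{thm:meta}
Given a finite relational structure whose elements and tuples are listed explicitly, one can find a Maltsev polymorphism of it, or determine that it has none, in polynomial time. The arities need not be bounded.
\end{theorem}

Both are derived in Section~\ref{sec:reduction} from the binary case.

\begin{theorem}\label{thm:binary}
Given a nonempty finite set $D$ and a list $\Gamma$ of binary relations on $D$, one can find a Maltsev operation on $D$ that preserves every relation in $\Gamma$, or determine that there is none, in time polynomial in $|D|+|\Gamma|$.
\end{theorem}

The idea is as follows. Suppose our current Maltsev operation $m$ fails to preserve a relation $U$. We try to use $m$ itself to compute an operation that preserves $U$ and all relations dealt with earlier. The attempt either succeeds or exposes a smaller relation $U'\subsetneq U$ that $m$ ought to preserve and does not. In the second case we turn to $U'$ instead. Each success removes $m$ from the set of candidate operations. That set is itself preserved by a Maltsev operation, so it can shrink only polynomially many times.

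The argument in \cite{KMR} combines $(2,3)$-consistency with recursive calls on sub-digraphs, and uses several interlocking inductions to glue partial homomorphisms along their boundaries. The proof here has no consistency procedure, recursion or gluing, and it uses no structure theory of algebras. It rests on the fork argument of \cite{BD} and on one form of the rectangle property, and both are proved below. Our polynomial has high degree. We do not recover the bound $O(|G|^4|H|^5)$, which is stated in the analysis in \cite{KMR} but is not part of the theorem.

Several ingredients are borrowed. Section~\ref{sec:forks} is due to Bulatov and Dalmau \cite{BD}; see also \cite{DR}. Counting forks to bound a number of corrections is familiar from learning algorithms \cite{IMMVW}. The instance whose solutions are polymorphisms is the indicator problem of \cite{JCG}. Our diagrams are ordered decision diagrams \cite{Bry}, built from one representative prefix per state as in automata learning \cite{Ang}. Our solved forms are modelled on the classical fact that a subdirect product of finitely many simple Maltsev algebras is isomorphic to the product of some of them \cite{BS}. Learning a quotient of the solution set by solving smaller instances is an idea from the linear case of Zhuk's dichotomy algorithm \cite{Z20}. To our knowledge, the improvement step (Lemma~\ref{lem:improve}) and the loop built on it are new.

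\section{Preliminaries and Notation}

We write $V(G)$ and $A(G)$ for the vertex set and arc set of a digraph $G$. An \emph{$L$-homomorphism} from $G$ to $H$ is a map $f$ with $f(x)\in L(x)$ for all $x\in V(G)$ and $f(x)f(y)\in A(H)$ for all $xy\in A(G)$.

\begin{definition}[Maltsev list polymorphism \cite{KMR}]
A \emph{Maltsev polymorphism on $G\times_L H^3$} consists of a Maltsev operation $h_x$ on $L(x)$ for each $x\in V(G)$, subject to the following condition. If $xy\in A(G)$, and $a_k\in L(x)$, $b_k\in L(y)$ and $a_kb_k\in A(H)$ for $k=1,2,3$, then $h_x(a_1,a_2,a_3)\,h_y(b_1,b_2,b_3)\in A(H)$.
\end{definition}

Throughout, $D$ is a set of size $d\ge1$. Operations act on tuples coordinatewise. An operation $m$ \emph{preserves} $S\subseteq D^n$ if $m(s,s',s'')\in S$ for all $s,s',s''\in S$. A Maltsev operation preserves every relation with at most one tuple. Every set carries the Maltsev operation
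\[
m_0(a,b,c)=\begin{cases}c&\text{if }a=b,\\ a&\text{otherwise.}\end{cases}
\]

An \emph{instance} over $D$ has a nonempty finite set of variables and a list of \emph{constraints} $(e,R)$. Here $e=(x,y)$ is a pair of variables, possibly equal, and $R\subseteq D^2$. A \emph{solution} is a map $f$ from the variables to $D$ such that $f(e):=(f(x),f(y))\in R$ for every constraint. An operation that preserves all the relations of an instance also preserves its set of solutions.

\subsection{Forks and the Bulatov--Dalmau Algorithm}\label{sec:forks}

\begin{definition}[fork]
A triple $(i,a,b)$ is a \emph{fork} of $S\subseteq D^n$ at position $i$ if some $s,s'\in S$ agree before position $i$ and have $s_i=a$ and $s'_i=b$. The pair $(s,s')$ is a \emph{witness} of the fork. We allow $s=s'$, so only the empty set has no forks. For $t\in S$, let $S[t,i]$ be the set of tuples in $S$ that agree with $t$ before position $i$.
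\end{definition}

Let $m$ be Maltsev and let $(s,s')$ witness $(i,a,b)$. The two identities give, for every tuple $u$:
\begin{equation}\label{eq:move}
m(u,s,s')\text{ agrees with $u$ before position $i$, and has $b$ at position $i$ if }u_i=a.
\end{equation}

\begin{lemma}\label{lem:fork}
Let a Maltsev operation $m$ preserve $S\subseteq D^n$.
\begin{enumerate}
\item[(i)] Choose a witness for each fork of $S$, and let $t\in S$. Then $S[t,i]$ is the set of tuples reachable from $t$ by the moves $u\mapsto m(u,s,s')$, where $(s,s')$ is the chosen witness of a fork at a position $\ge i$.
\item[(ii)] If $m$ also preserves $S'$, and $\emptyset\ne S'\subsetneq S$, then $S'$ has fewer forks than $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) By \eqref{eq:move}, the moves stay inside $S[t,i]$. Suppose we have reached $u$ and want to reach $v\in S[t,i]$. If they first differ at position $k$, then $k\ge i$ and $(k,u_k,v_k)$ is a fork. Its move makes $u$ agree with $v$ up to and including position $k$. Repeat.

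(ii) Every fork of $S'$ is a fork of $S$. If the two sets had the same forks, we could choose $t$ and all the witnesses in $S'$. Then (i) would give $S=S[t,1]\subseteq S'$.
\end{proof}

\begin{lemma}[Bulatov and Dalmau]\label{lem:BD}
Given an instance and the table of a Maltsev operation $m$ that preserves its relations, one can find a solution, or determine that there is none, in time polynomial in $d$ and the size of the instance.
\end{lemma}

\begin{proof}
Number the variables $1,\dots,n$. We add the constraints one at a time and keep a witness for each of the at most $nd^2$ forks of the current solution set $S$. This is easy for $S=D^n$. If $S$ becomes empty we stop. Otherwise any witness supplies a solution at the end.

The effect of a move on three given positions depends only on the entries at those positions. So by Lemma~\ref{lem:fork}(i), a graph search through at most $d^3$ triples lists the projection of any $S[t,k]$ to the three positions. During the search we store one whole tuple for each triple reached.

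Let $S'$ be the solution set after adding $((p,q),R)$, and take any $t\in S$. For each $(i,a,b)$ we make two such searches, on the positions $p,q,i$. First look in $S=S[t,1]$ for a tuple $t'\in S'$ with $t'_i=a$. Then look in $S[t',i]$ for a tuple $t''\in S'$ with $t''_i=b$. If both searches succeed, $(t',t'')$ witnesses that $(i,a,b)$ is a fork of $S'$. Conversely, suppose $(s,s')$ witnesses this fork in $S'$. Then the first search succeeds because $s$ qualifies, and the second because $m(t',s,s')$ qualifies by \eqref{eq:move}.
\end{proof}

\subsection{From List Homomorphisms and Relational Structures to Binary Relations}\label{sec:reduction}

\begin{proof}[Proof of Theorem~\ref{thm:main} from Theorem~\ref{thm:binary}]
Let $D$ be the disjoint union of the lists, and write $a_x$ for the copy of $a\in L(x)$. The case $D=\emptyset$ is trivial. Form an instance with variable set $V(G)$ as follows. For each vertex $x$, put the relation $\{(a_x,a_x):a\in L(x)\}$ on $(x,x)$. For each arc $xy$, put the relation
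\[
\{(a_x,b_y): a\in L(x),\ b\in L(y),\ ab\in A(H)\}
\]
on $(x,y)$. The solutions correspond to the $L$-homomorphisms. Let $\Gamma$ be the list of these relations.

A Maltsev operation that preserves $\Gamma$ restricts to the lists and gives a Maltsev polymorphism on $G\times_LH^3$. Conversely, such a polymorphism gives a Maltsev operation that preserves $\Gamma$: use $h_x$ on triples from the copy of $L(x)$, and $m_0$ on all other triples. Now apply Theorem~\ref{thm:binary}. If it finds an operation, solve the instance by Lemma~\ref{lem:BD}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meta} from Theorem~\ref{thm:binary}]
Let the structure have domain $X$ and relations $R_1,\dots,R_k$. Let $D$ be the disjoint union of $X,R_1,\dots,R_k$. Let $\Gamma$ consist of $\{(a,a):a\in X\}$ and, for each $R_l$ and each of its positions $i$, the relation $\{(t,t_i):t\in R_l\}$.

A Maltsev polymorphism of the structure extends to a Maltsev operation that preserves $\Gamma$: act coordinatewise on each $R_l$, and use $m_0$ on mixed triples. Conversely, let a Maltsev operation $m$ preserve $\Gamma$. Then it preserves $X$. For $t,t',t''\in R_l$, the element $m(t,t',t'')$ of $D$ is a tuple of $R_l$ whose $i$-th entry is $m(t_i,t'_i,t''_i)$ for every $i$. So the restriction of $m$ to $X$ is a Maltsev polymorphism.
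\end{proof}

\section{Algorithm}

From here until the last proof of the paper, assume that some Maltsev operation $h$ preserves $\Gamma$, and fix it. We call a relation \emph{closed} if $h$ preserves it. The algorithm never evaluates $h$.

\paragraph{The indicator instance}
For a set $\Delta$ of binary relations on $D$, the instance $\Ind(\Delta)$ has variable set $D^3$, so an assignment is a ternary operation. Its constraints are:
\begin{itemize}
\item $((x,x),\{(a,a)\})$, for all $a,b\in D$ and $x\in\{(a,b,b),(b,b,a)\}$;
\item $(((a_1,a_2,a_3),(b_1,b_2,b_3)),R)$, for all $R\in\Delta$ and $(a_1,b_1),(a_2,b_2),(a_3,b_3)\in R$.
\end{itemize}
Its solution set $M(\Delta)$ consists of the Maltsev operations that preserve $\Delta$. Every relation of $\Ind(\Delta)$ is a singleton or belongs to $\Delta$. Hence \emph{every solution of $\Ind(\Delta)$ preserves the relations of $\Ind(\Delta)$}. In particular, if the relations in $\Delta$ are closed, then $M(\Delta)$ contains $h$ and is closed.

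\paragraph{Algorithm main loop}
We keep a set $\Delta$ of closed relations and an operation $m\in M(\Delta)$, starting with $\emptyset$ and $m_0$. The function \textsc{Improve} takes a closed relation $U$ that $m$ does not preserve. It returns either an operation in $M(\Delta\cup\{U\})$ or a closed relation $U'\subsetneq U$ that $m$ does not preserve. Starting from a relation of $\Gamma$, we descend until an operation is returned, and we add the last relation of the descent to $\Delta$. The new operation may still fail on the relation we started from, but $M(\Delta)$ has become smaller.

\paragraph{Rectangle Property}
The tool used by \textsc{Improve} is that certain functions on an exponentially large product are determined by a few of their values. Let $Y_1,\dots,Y_r$ and $E$ be nonempty finite sets, each with a Maltsev operation that we also denote by $h$. Put $Y=Y_1\times\dots\times Y_r$; for $r=0$ this is a single empty tuple. A function $\phi$ from $Y$ to the \emph{nonempty} subsets of $E$ is \emph{closed} if $h$ preserves $\{(y,c):y\in Y,\ c\in\phi(y)\}$.

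\begin{definition}[diagram]
A \emph{diagram} for $\phi$ is a directed multigraph with layers $0,\dots,r$, each of at most $|E|$ nodes. Layer $0$ is a single root, from which every node is reachable. Each node in layer $k-1$ has one arc into layer $k$ for each element of $Y_k$. For every $y\in Y$, the path that spells $y$ from the root ends at a node labelled $\phi(y)$.
\end{definition}

\begin{lemma}[rectangle property]\label{lem:diagram}
Any two values of a closed function $\phi$ are equal or disjoint. A diagram for $\phi$ can be built, without access to $h$, from at most $1+|E|\sum_k|Y_k|$ evaluations of $\phi$ and polynomial additional work.
\end{lemma}

\begin{proof}
Let $u,u'$ be prefixes of the same length, and let $v,w$ be suffixes of the complementary length. We claim that
\begin{equation}\label{eq:rect}
\phi(uv)\cap\phi(u'v)\ne\emptyset\quad\Longrightarrow\quad\phi(uw)=\phi(u'w).
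\end{equation}
Take $c$ in the intersection and $c'\in\phi(uw)$. Then
\[
h\big((u,w,c'),\,(u,v,c),\,(u',v,c)\big)=(u',w,c'),
\]
so $c'\in\phi(u'w)$. The other inclusion is symmetric. With empty suffixes, \eqref{eq:rect} says that values are equal or disjoint. So there are at most $|E|$ values.

Fix $o\in Y$, and define the \emph{label} of a prefix $u$ of length $k$ to be $\phi(u\,o_{k+1}\cdots o_r)$. The nodes of layer $k$ will be the labels of such prefixes, each stored with one prefix that has this label. The root stores the empty prefix. For each node of layer $k-1$, with stored prefix $u$, and each $a\in Y_k$, evaluate the label of $ua$ and direct the arc for $a$ to that label. If the label is new in layer $k$, store $ua$ with it.

By \eqref{eq:rect}, if $u$ and $u'$ have the same label, then so do $ua$ and $u'a$. By induction on the length, the path of every prefix ends at its label.
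\end{proof}

\paragraph{An overview of the main part of the algorithm}
The instance $\Ind(\Delta\cup\{U\})$ is $\Ind(\Delta)$ together with $N=|U|^3$ constraints, which we write as $(e_1,U),\dots,(e_N,U)$. Only these prevent us from applying Lemma~\ref{lem:BD} with $m$. We therefore cut $U$ into smaller pieces and look for the right piece for each $e_i$.

\begin{definition}[block system]
A \emph{block system} is a sequence $P_1,\dots,P_N$ in which each $P_i$ is a family of pairwise disjoint, nonempty, proper subsets of $U$, called \emph{blocks}, such that:
\begin{enumerate}
\item[(B1)] for all $B,B',B''\in P_i$, the set $\{h(c,c',c''):c\in B,\ c'\in B',\ c''\in B''\}$ lies inside one block of $P_i$;
\item[(B2)] every solution $f$ of $\Ind(\Delta\cup\{U\})$ has $f(e_i)$ in some block of $P_i$.
\end{enumerate}
\end{definition}

Write $h(B,B',B'')$ for the block in (B1). This is a Maltsev operation on $P_i$, as one sees by choosing an element of each block. In particular $h(B,B,B)=B$, so every block is a closed relation.

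For $t=(B_1,\dots,B_j)\in P_1\times\dots\times P_j$, let $I(t)$ be $\Ind(\Delta)$ together with the constraints $(e_1,B_1),\dots,(e_j,B_j)$. Put
\[
T_j=\{t\in P_1\times\dots\times P_j: I(t)\text{ has a solution}\}.
\]
If $m$ fails to preserve some block, we can return that block as $U'$. Otherwise Lemma~\ref{lem:BD} solves every $I(t)$, and it remains to find one $t\in T_N$. We do this by describing $T_1,T_2,\dots$ in turn, as Gaussian elimination would.

\begin{definition}[solved form]
A \emph{solved form} of $T\subseteq P_1\times\dots\times P_j$ declares each position \emph{free} or \emph{dependent}. For each dependent position $i$ it has a diagram (with $E=P_i$) that reads the entries at the free positions before $i$ and outputs a single block of $P_i$. Let $Y$ be the product of the $P_i$ over the free positions. For $y\in Y$, let $t(y)$ be the tuple whose free entries are $y$ and whose other entries are given by the diagrams. We require that $T=\{t(y):y\in Y\}$.
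\end{definition}

A \emph{prefix test} for $T$ decides whether a given $(B_1,\dots,B_i)$ is a prefix of a tuple in $T$. Algorithm~\ref{alg} alternates between solved forms and prefix tests. Both conversions are applications of Lemma~\ref{lem:diagram}, and they are specified in the proofs of Claims~\ref{cl:test} and~\ref{cl:form}.

\begin{algorithm}[ht]
\caption{Finding a Maltsev polymorphism}\label{alg}
\begin{algorithmic}[1]
\Function{FindMaltsev}{$D,\Gamma$}
  \State $\Delta\gets\emptyset$, $m\gets m_0$
  \While{$m$ fails to preserve some $U\in\Gamma$}\label{line:outer}
    \While{\textsc{Improve}$(\Delta,m,U)$ returns a relation $U'$}
      \State $U\gets U'$
    \EndWhile
    \State $m\gets$ the operation returned by the last call
    \State $\Delta\gets\Delta\cup\{U\}$
  \EndWhile
  \State \Return $m$
\EndFunction
\Statex
\Function{Improve}{$\Delta,m,U$}
  \State $P_i\gets\{\{c\}:c\in U\}$ for $i=1,\dots,N$
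  \If{$m$ fails to preserve some block $B$} \Return $B$\label{line:check}
  \EndIf
  \State start with the empty solved form of $T_0$
  \For{$j=1,\dots,N$}
    \State build a prefix test for $T_j$ from the solved form of $T_{j-1}$ \Comment{Claim~\ref{cl:test}}
    \State use it to get a solved form of $T_j$, or a system with fewer blocks \Comment{Claim~\ref{cl:form}}
    \If{the result is a new block system} adopt it and go to line~\ref{line:check}
    \EndIf
  \EndFor
  \State take any $t\in T_N$ from the solved form
  \State \Return a solution of $I(t)$ \Comment{Lemma~\ref{lem:BD}}
\EndFunction
\end{algorithmic}
\end{algorithm}

\paragraph{Example, a linear equation}
Here is why blocks sometimes have to be merged. Let $U=\{0,1\}^2\subsetneq D^2$ and write $f(e_i)=(p_i,q_i)$. Suppose that, with singleton blocks, $T_2$ is defined by $p_1+p_2=0$ over $\mathbb Z_2$. Position $1$ is free. Once it is chosen, two of the four blocks are possible at position $2$, which is therefore neither free nor dependent. The algorithm replaces $P_2$ by the two blocks $\{0\}\times\{0,1\}$ and $\{1\}\times\{0,1\}$. If $m$ preserves them, position $2$ becomes dependent, and the choice of $q_2$ is left to Lemma~\ref{lem:BD}. If not, we have found a smaller relation to work on.

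\section{Proofs and Analysis}

The main lemma says that \textsc{Improve} does what the main loop expects of it. We derive it from two claims, and then prove the claims.

\begin{lemma}\label{lem:improve}
Let $\Delta$ be a set of closed binary relations, let $m\in M(\Delta)$, and let $U$ be a closed binary relation that $m$ does not preserve. In time polynomial in $d+|\Delta|$, \textsc{Improve}$(\Delta,m,U)$ returns either an operation in $M(\Delta\cup\{U\})$ or a closed relation $U'\subsetneq U$ that $m$ does not preserve.
\end{lemma}

In both claims we assume the hypotheses of the lemma, and we fix a block system all of whose blocks are preserved by $m$. ``Polynomial'' means bounded by one polynomial in $d+|\Delta|$, the same for all $j$. Since $N\le d^6$ and $|P_i|\le d^2$, every solved form has polynomial size.

\begin{claim}\label{cl:test}
From a solved form of $T_{j-1}$ one can build, in polynomial time, a polynomial-time prefix test for $T_j$.
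\end{claim}

\begin{claim}\label{cl:form}
With such a prefix test one can compute, in polynomial time, either a solved form of $T_j$ or a block system with smaller $\sum_i|P_i|$.
\end{claim}

\begin{proof}[Proof of Lemma~\ref{lem:improve}]
Since $m$ does not preserve $U$, we have $|U|\ge2$. As $U$ is closed, the singletons form a block system. By Claim~\ref{cl:form}, we still have a block system after each restart. So a block returned in line~\ref{line:check} is a closed proper subset of $U$ that $m$ does not preserve.

Each restart lowers $\sum_i|P_i|$, which is at most $d^8$ initially. Between restarts each claim is used at most $N$ times. If the loop over $j$ is completed, we get a tuple $t\in T_N$, and Lemma~\ref{lem:BD} finds a solution of $I(t)$. Blocks are subsets of $U$, so this solution lies in $M(\Delta\cup\{U\})$.
\end{proof}

We record three facts for the proofs of the claims. First, $T_j\ne\emptyset$, by (B2) applied to the solution $h$. Second, (B1) and the closedness of $M(\Delta)$ give:
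\begin{equation}\label{eq:sol}
\text{if $f,f',f''$ solve $I(t),I(t'),I(t'')$, then $h(f,f',f'')$ solves $I(h(t,t',t''))$.}
\end{equation}
Hence $T_j$ is closed, and so is the set of its prefixes of any given length. Third, a solved form of a closed set $T$ satisfies
\begin{equation}\label{eq:param}
h\big(t(y),t(y'),t(y'')\big)=t\big(h(y,y',y'')\big),
\end{equation}
because both sides belong to $T$ and have the same free entries.

\begin{proof}[Proof of Claim~\ref{cl:test}]
Let $Y$ and $t(y)$ come from the solved form of $T_{j-1}$. Define
\[
\phi(y)=\{f(e_j): f\text{ solves }I(t(y))\}\subseteq D^2 .
\]
The values of $\phi$ are nonempty because $t(y)\in T_{j-1}$, and $\phi$ is closed by \eqref{eq:sol} and \eqref{eq:param}. To evaluate $\phi(y)$, add the constraint $(e_j,\{c\})$ to $I(t(y))$, for each $c\in D^2$ in turn, and apply Lemma~\ref{lem:BD} with $m$. So Lemma~\ref{lem:diagram} builds a diagram for $\phi$ in polynomial time. By definition,
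\[
T_j=\{(t(y),B): y\in Y,\ B\in P_j,\ B\cap\phi(y)\ne\emptyset\}.
\]

To test $(B_1,\dots,B_i)$, first check that its entries at the dependent positions of the solved form are those computed from the earlier free entries. Reject if they are not. Then follow its free entries from the root of the diagram for $\phi$. If $i<j$, accept exactly when some last-layer node reachable from the current node has a label that meets a block of $P_j$. If $i=j$, the current node is in the last layer, and we accept exactly when its label meets $B_j$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:form}]
Let $T^i$ be the set of prefixes of length $i$ of tuples in $T_j$. We build solved forms of $T^0,T^1,\dots,T^j=T_j$ in turn, starting from the empty one. Let $Y$ and $t(y)$ now come from the solved form of $T^{i-1}$. Define
\[
\psi(y)=\{B\in P_i:(t(y),B)\in T^i\}.
\]
The values of $\psi$ are nonempty because $t(y)\in T^{i-1}$. The function is closed by \eqref{eq:param} and the closedness of $T^i$. Each value can be computed with $|P_i|$ prefix tests. By Lemma~\ref{lem:diagram}, distinct values are disjoint and we can build a diagram for $\psi$. Its last layer lists all the values. We use the first of the following cases that applies.

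\medskip\noindent\textbf{Case a.} \emph{Some value is $P_i$.} Then every value is $P_i$. Declaring position $i$ free gives a solved form of $T^i$.

\medskip\noindent\textbf{Case b.} \emph{Every value consists of one block.} Declaring position $i$ dependent, with the diagram just built, gives a solved form of $T^i$.

\medskip\noindent\textbf{Case c.} \emph{No value is $P_i$, and some value contains at least two blocks.} Let $C(y)\subseteq U$ be the union of the blocks in $\psi(y)$. Replace $P_i$ by $\{C(y):y\in Y\}$, which can be read from the last layer, and stop.

We check that the result of Case c is a block system with fewer blocks. The distinct sets $C(y)$ are nonempty and pairwise disjoint. Each omits an old block, so it is a proper subset of $U$. One of them contains two old blocks, so there are fewer of them than old blocks. Since $\psi$ is closed, $h$ maps $C(y)\times C(y')\times C(y'')$ into $C(h(y,y',y''))$, which is (B1). For (B2), let $f$ solve $\Ind(\Delta\cup\{U\})$. The old blocks that contain $f(e_1),\dots,f(e_j)$ form a tuple of $T_j$. Its prefix of length $i$ is $(t(y),B)$ for some $y\in Y$ and $B\in\psi(y)$. Thus $f(e_i)\in C(y)$.
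\end{proof}

It remains to bound the main loop.

\begin{lemma}\label{lem:time}
If some Maltsev operation preserves $\Gamma$, then \textsc{FindMaltsev} returns one in time polynomial in $d+|\Gamma|$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:improve} and induction, at every call of \textsc{Improve} the relations in $\Delta\cup\{U\}$ are closed, $m\in M(\Delta)$, and $m$ does not preserve $U$. Each round of the loop in line~\ref{line:outer} makes at most $d^2$ calls, because $|U|$ decreases from one call to the next.

At the end of a round, $M(\Delta)$ is replaced by its subset $M(\Delta\cup\{U\})$, which does not contain the old $m$. Both sets are closed and contain $h$. By Lemma~\ref{lem:fork}(ii), applied with $h$, the number of forks decreases. A set of tuples of length $d^3$ has at most $d^5$ forks. So there are at most $d^5$ rounds, and $|\Delta|\le d^5$ throughout. There are therefore at most $d^7$ calls, each taking time polynomial in $d$. The loop ends only when $m$ preserves all of $\Gamma$.
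\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Now let $\Gamma$ be arbitrary. Run \textsc{FindMaltsev} for the number of steps allowed by Lemma~\ref{lem:time}, and stop early if an instruction cannot be carried out. If it returns a table, check directly that the table is a Maltsev operation that preserves $\Gamma$, and output it if so. In every other case, Lemma~\ref{lem:time} shows that no such operation exists.
\end{proof}

\end{document}
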